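\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{physics}
\usepackage{hyperref}

\newcommand{\supp}{Supplementary Material}
\newcommand{\Dtwo}{\widetilde{D}_2}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{R\'enyi Divergence Gradients from Five Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum neural networks (QNNs) can be trained as generative models by descending the maximal R\'enyi divergence of order two. The price of a descent step is governed by a theorem of Kieferov\'a, Ortiz Marrero and Wiebe, which bounds the gates and queries needed to estimate a component of the gradient. In this work we give a short proof of that theorem. We prepare the network, swap its visible qubits with the oracle's state, and run the network backwards. Up to an additive constant, the divergence is the logarithm of the probability that the network returns to zero. Its derivative is therefore determined by five such probabilities, and amplitude estimation does the rest. The argument also closes a gap in the original error analysis, and a one-qubit example shows that the number of queries to the data is optimal.
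\end{abstract}

\section*{Introduction}
Training a quantum neural network (QNN) requires gradients that are large enough to measure. For the usual bounded loss functions this often fails. Circuit depth~\cite{mcclean}, global observables~\cite{cerezo} and entanglement with hidden units~\cite{marrero} can each make gradients exponentially small, a situation known as a barren plateau. Kieferov\'a, Ortiz Marrero and Wiebe~\cite{kow} proposed to train instead with an unbounded loss, the maximal R\'enyi divergence of order two, and Sherbert et al.~\cite{sherbert} later combined this loss with adaptively grown circuits. Work on other logarithmic losses shows that the difficulty can reappear in the number of measurements~\cite{rudolph,qiu}, so the cost of estimating the gradient is central to the proposal. That cost is the subject of the main algorithmic theorem of~\cite{kow}, their Theorem~2.4. The only proof we know of is the original one. It derives a commutator formula for the gradient, expands it into traces of products of states and unitaries, develops an extended swap test for such traces, and propagates the errors through a quotient using trace inequalities.

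Here we prove the theorem without the gradient formula, the extended swap test or those trace inequalities. We write the quantity inside the logarithm as the squared length of a vector that a circuit produces, and observe that its derivative is a sum of two inner products with that vector. Polarization turns the inner products into probabilities, which gives the algorithm. The Cauchy--Schwarz inequality bounds them, which gives the error analysis. The one result we import is amplitude estimation~\cite{bhmt}, which the original proof also uses. The whole proof is in \supp~\ref{sec:proof_return} and~\ref{sec:proof_main}.

In addition, we show that the original error analysis needs the gradient to be bounded by a constant, which it is not, so that our proof also serves as a repair. We give a matching query lower bound, and a first-moment proof of the barren plateau estimates derived in~\cite{kow}. The proof of the main theorem does not depend on these additions.

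\section{Preliminaries}
The training data are described by a density operator $\rho\succ0$ on $n_v$ visible qubits. The model is a parameterized state $\sigma$ on these and $n_h$ hidden qubits, and its output is $\sigma_v=\Tr_h\sigma$. The forward and reverse losses are
\begin{equation}
  \Dtwo(\rho\|\sigma_v)=\log\Tr(\rho^2\sigma_v^{-1}),\qquad
  \Dtwo(\sigma_v\|\rho)=\log\Tr(\sigma_v^2\rho^{-1}),
\end{equation}
where the first requires $\sigma_v\succ0$. Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and a dot denotes the derivative with respect to one fixed parameter $\theta_k$.

\subsection{Unitary Quantum Neural Networks}
A unitary QNN is specified by Hermitian operators $H_1,\dots,H_N$ with $H_j^2=I$. Its state is
\begin{equation}
  \sigma=V\ket{0}\!\bra{0}V^\dagger,\qquad V=e^{-iH_1\theta_1}\cdots e^{-iH_N\theta_N}.
\end{equation}
We write $V_s$ for the same product with $\theta_k$ replaced by $\theta_k+s$, and set
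\begin{equation}
  \tau=\frac{\rho^{-1}}{\Tr(\rho^{-1})},\qquad
  q=\Tr(\sigma_v^2\tau)\in(0,1],\qquad
  g=\partial_{\theta_k}\Dtwo(\sigma_v\|\rho).
\end{equation}
The task is to estimate $g$.

\subsection{Oracles and Costs}\label{sec:model}
We work in the model of~\cite{kow}. A unitary oracle $\mathcal{O}_{\rho^{-1}}$ maps $\ket{0}$ to a purification $\ket{\tau}$ of $\tau$, held in an $n_v$-qubit register $v'$ and an $n_a$-qubit ancilla $a$. The gates of the network are supplied by $\mathcal{O}_{exp}(t)\ket{j}\ket{\phi}=\ket{j}e^{-iH_jt}\ket{\phi}$. Inverse and controlled calls count as one query. The model also provides an oracle for the $H_j$ themselves, which we will not need.

Amplitude estimation uses reflections about all-zero states, and such a reflection on $w$ qubits takes $O(w)$ gates. The count in~\cite{kow} has no term for these reflections. It is thus to be read either with the reflections free or with $n_h+n_a\in O(N+n_v)$, and we adopt the same convention. Without it, $N+n_v$ becomes $N+n_v+n_h+n_a$ in the gate count below, while the query counts are unchanged.

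\section{Generative training using return probabilities}
The approach of~\cite{kow} starts from closed forms for the gradients. The chain rule gives
\begin{equation}\label{eq:closed}
  \partial_{\theta_k}\Dtwo(\rho\|\sigma_v)
  =-\frac{\Tr(\rho^2\sigma_v^{-1}\dot\sigma_v\sigma_v^{-1})}{\Tr(\rho^2\sigma_v^{-1})},\qquad
  \partial_{\theta_k}\Dtwo(\sigma_v\|\rho)
  =\frac{\Tr(\{\dot\sigma_v,\sigma_v\}\rho^{-1})}{\Tr(\sigma_v^2\rho^{-1})}.
\end{equation}
If $L$ is the product of the first $k-1$ factors of $V$ and $\widetilde H_k=LH_kL^\dagger$, then $\dot V=-i\widetilde H_kV$ and so $\dot\sigma_v=-i\Tr_h[\widetilde H_k,\sigma]$. This is Theorem~2.1 of~\cite{kow}. The algorithm there expands the reverse gradient into traces and reads each one from the bias of a control qubit.

We will not use~\eqref{eq:closed}. Let $S$ swap the visible register $v$ of the network with $v'$, and consider the circuit
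\begin{equation}\label{eq:circuit}
  W_{s,t}=(V_t^\dagger\otimes I)\,S\,(V_s\otimes\mathcal{O}_{\rho^{-1}}).
\end{equation}
Apply it to $\ket{0}$ and measure the visible and hidden qubits of the network. We say that the network \emph{returns} if every outcome is zero, and we denote the probability of this event by $p(s,t)$.

\begin{lemma}[Gradient from five probabilities, proof in \supp~\ref{sec:proof_return}]\label{lem:return}
We have $p(0,0)=q$, and
\begin{equation}\label{eq:five}
  g=\frac{p(\frac\pi4,0)-p(-\frac\pi4,0)+p(0,\frac\pi4)-p(0,-\frac\pi4)}{p(0,0)},
  \qquad |g|\le\frac{4}{\sqrt q}.
\end{equation}
\end{lemma}

Both ingredients of the lemma are known. Conjugating a swap by a state preparation is the block encoding of a density operator due to Low and Chuang~\cite{low}. The work closest to ours is that of Fang and Wang~\cite[Section~4.2]{fang}, who apply amplitude estimation to a circuit equivalent to $W_{0,0}$ in order to estimate what is $\sqrt q$ in our notation. The differences in~\eqref{eq:five} are instances of the parameter-shift rule~\cite{li,mitarai,schuld}, which has been applied to R\'enyi-type functions of several copies of a state in~\cite{haug}. Our contribution is to combine these ideas with the bound on $|g|$ to prove the following theorem.

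\begin{theorem}[Cost of the reverse gradient for unitary QNNs, proof in \supp~\ref{sec:proof_main}]\label{thm:main}
Let $\rho\succ0$, let $\sigma_v$ be the output of a unitary QNN with $N$ gates, and let $0<\epsilon\le13/2$. There is an algorithm that, with probability greater than $2/3$, returns $\mathcal{E}$ with $|\mathcal{E}-\partial_{\theta_k}\Dtwo(\sigma_v\|\rho)|\le\epsilon$ after
\begin{equation*}
  O\!\left(\frac{N+n_v}{\epsilon q}\right),\qquad q=\frac{\Tr(\sigma_v^2\rho^{-1})}{\Tr(\rho^{-1})},
\end{equation*}
single-qubit gates, Toffoli gates and queries, of which $O(1/(\epsilon q))$ are queries to $\mathcal{O}_{\rho^{-1}}$. The algorithm is not told $q$, and the same bounds hold for its expected cost. If $q$ is known to within a constant factor, then the cost bounds hold on every run.
\end{theorem}

Theorem~2.4 of~\cite{kow} asserts this cost for $\epsilon\le 13/(2\Tr(\sigma_v^2\rho^{-1}))$, and its algorithm sets tolerances in terms of $q$. That range of $\epsilon$ lies inside ours, because Cauchy--Schwarz gives $1=(\Tr\sigma_v)^2\le\Tr(\sigma_v^2\rho^{-1})\Tr\rho$.

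It matters that $q$ is itself a probability. Amplitude estimation with $O(1/\delta)$ steps finds a probability $q\ge\delta^2$ to within $O(\delta\sqrt q)$, and this factor $\sqrt q$ cancels the factor $1/\sqrt q$ in the bound on $|g|$. A swap test accepts with probability $(1+q)/2$, and for it there is no such cancellation.

\section{Barren Plateau Estimates for the R\'enyi 2-divergence}
The cost of a gradient is one question and its typical size is another. The size is addressed in Lemma~3.1 of~\cite{kow} through second moments of the Haar measure. We find that first moments suffice, and that they give explicit constants.

\begin{lemma}[Proof in \supp~\ref{sec:proof_plateau}]\label{lem:plateau}
Let $\sigma$ be a differentiable family of states in dimension $d=2^n$ and let $\rho\succ0$. Let $U$ be a random unitary, independent of the parameters, such that $\mathbb{E}(UAU^\dagger)=\Tr(A)I/d$ for every $A$; the Haar measure is an example. Then
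\begin{enumerate}
\item $\displaystyle \mathbb{E}\Big[\big(\partial_{\theta_k}\Dtwo(\rho\|U\sigma U^\dagger)\big)^2\Big]\ge\frac{(\Tr\sigma^{-2}\dot\sigma)^2}{d^2\|\sigma^{-1}\|^2}\ge\frac{(\Tr\sigma^{-2}\dot\sigma)^2}{d^2(\Tr\sigma^{-1})^2}$, provided that $\sigma\succ0$;
\item $\displaystyle \mathbb{E}\Big[\big(\partial_{\theta_k}\Dtwo(U\sigma U^\dagger\|\rho)\big)^2\Big]\ge\frac{4(\Tr\sigma\dot\sigma)^2}{d^2\|\sigma\|^4}$.
\end{enumerate}
\end{lemma}

These are the two bounds derived in the proof in~\cite{kow}. The statement there continues with lower bounds proportional to the least eigenvalues of $\sigma^{-1}\dot\sigma^2\sigma^{-1}$ and $\dot\sigma^2$, and those do not hold in general. To see this, let $X_1,Y_1,Z_1$ be the Pauli operators on the first qubit, and take $\rho=I/d$ and the Gibbs states $\sigma=e^{-i\theta X_1}(I+Z_1/2)e^{i\theta X_1}/d$. Both losses then depend only on the spectrum of $\sigma$, so both gradients vanish for every $U$. Yet at $\theta=0$ the matrix $\dot\sigma=-Y_1/d$ is invertible, so both least eigenvalues are positive.

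\section{Application: Learning a one-qubit thermal state}\label{sec:example}
A single qubit already shows that the estimates behind Theorem~\ref{thm:main} are sharp. Take $n_v=N=1$, $n_h=0$ and $H_1=Y$, so that the network prepares $\cos\theta\ket{0}+\sin\theta\ket{1}$. For $0<q\le1/2$ and real $\beta$ with $\beta^2\le q/2$, let
\begin{equation}
  \ket{\tau_\beta}=\sqrt{q-\beta^2}\ket{00}+\beta\ket{01}+\sqrt{1-q}\ket{11},\qquad
  \tau_\beta=\begin{pmatrix}q&\beta\sqrt{1-q}\\ \beta\sqrt{1-q}&1-q\end{pmatrix}.
\end{equation}
The matrix $\tau_\beta$ is the state of the first qubit of $\ket{\tau_\beta}$. It is positive definite, so it arises from the thermal target $\rho=\tau_\beta^{-1}/\Tr(\tau_\beta^{-1})$. At $\theta=0$ we have $\Tr(\sigma_v^2\tau_\beta)=q$ and
\begin{equation}\label{eq:example}
  g=\frac{2\beta\sqrt{1-q}}{q},\qquad
  \Tr(\sigma_v^2\rho^{-1})=\frac{q}{(q-\beta^2)(1-q)}\le4.
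\end{equation}

First take $\beta=\sqrt{q/2}$. Then $g\ge1/\sqrt q$, which matches Lemma~\ref{lem:return} up to a constant. This exposes the gap in~\cite[\supp~C]{kow}. It is claimed there that small errors $\delta_1,\delta_2$ in the numerator and denominator of the reverse gradient~\eqref{eq:closed} change it by at most $(|\delta_1|+12|\delta_2|)/\Tr(\sigma_v^2\rho^{-1})$. Setting $\delta_1=0$ and letting $\delta_2\to0$ would give $|g|\le12$, which fails here for $q<1/144$. With the correct bound on $|g|$, that analysis yields $q^{-3/2}$ in place of $q^{-1}$ in the cost.

Next take $\beta=\pm\epsilon q$ with $\epsilon\le1$. The two gradients have opposite signs and magnitude at least $\sqrt2\,\epsilon$, so an $\epsilon$-accurate estimate distinguishes the targets. The purifications are real unit vectors at distance $2\epsilon q$. Composing an oracle for one with the plane rotation that takes it to the other gives two oracles at distance $2\epsilon q$ in operator norm. We now apply the hybrid argument~\cite{bbbv}: replacing the oracle calls one at a time shows that the final states of an $m$-query algorithm differ by at most $2\epsilon qm$. Success probability $2/3$ on both targets requires a distance of at least $1/3$, and hence $m\ge1/(6\epsilon q)$. The number of queries to $\mathcal{O}_{\rho^{-1}}$ in Theorem~\ref{thm:main} is therefore optimal up to a constant.

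\section{Conclusion}
Our work shows that the cost of R\'enyi gradient estimation for unitary QNNs follows from writing the loss as the logarithm of a return probability. One inner product supplies both the estimator and the bound that makes it stable.

These results do not imply efficient training. Since $\Tr(\rho^{-1})\ge4^{n_v}$, we have $q\le4^{-n_v}e^{\Dtwo(\sigma_v\|\rho)}$, and so the bound of Theorem~\ref{thm:main} is exponential in $n_v$ once the loss is small. Also, the right-hand sides in Lemma~\ref{lem:plateau} vanish whenever the parameter acts on $\sigma$ by unitary conjugation, so that lemma does not by itself exclude a barren plateau.

We have not revisited the results of~\cite{kow} on quantum Boltzmann machines or on targets given by a Hamiltonian. It would be interesting to know whether the former admit an equally short treatment, and whether locality of the target Hamiltonian can be used to beat the black-box bound of Section~\ref{sec:example}.

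\appendix

\section{Proof of Lemma~\ref{lem:return}: Gradient from five probabilities}\label{sec:proof_return}
\begin{proof}
Let $\ket{\psi_s}=V_s\ket{0}$ and let $\sigma_v(s)$ be its visible part. By~\eqref{eq:circuit},
\begin{equation}
  p(s,t)=\|x(s,t)\|^2,\qquad x(s,t)=(\bra{\psi_t}\otimes I)\,S\,(\ket{\psi_s}\otimes\ket{\tau}).
\end{equation}
Inserting $S=\sum_{i,j}\ket{j}\!\bra{i}_v\otimes\ket{i}\!\bra{j}_{v'}$ gives
\begin{equation}
  x(s,s)=\sum_{i,j}\bra{i}\sigma_v(s)\ket{j}\,\big(\ket{i}\!\bra{j}\otimes I_a\big)\ket{\tau}=(\sigma_v(s)\otimes I_a)\ket{\tau}.
\end{equation}
Hence $p(s,s)=\Tr(\sigma_v(s)^2\tau)$. In particular $p(0,0)=q$, and $\Dtwo(\sigma_v(s)\|\rho)$ differs from $\log p(s,s)$ by a constant. Therefore
\begin{equation}\label{eq:chain}
  g=\frac{\partial_sp(0,0)+\partial_tp(0,0)}{q}.
\end{equation}
Because $H_k^2=I$, we have $V_s=V_0\cos s+V_{\pi/2}\sin s$. Thus $x(s,0)=x\cos s+y\sin s$, where $x=x(0,0)$ has norm $\sqrt q$ and $y=x(\frac\pi2,0)$ has norm at most one. It follows that
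\begin{equation}
  \partial_sp(0,0)=2\,\mathrm{Re}\langle x,y\rangle
  =\tfrac12\|x+y\|^2-\tfrac12\|x-y\|^2
  =p(\tfrac\pi4,0)-p(-\tfrac\pi4,0),
\end{equation}
and Cauchy--Schwarz gives $|\partial_sp(0,0)|\le2\sqrt q$. The coefficients $\cos t$ and $\sin t$ are real, so the same argument applies to $x(0,t)$. Substituting both results in~\eqref{eq:chain} proves~\eqref{eq:five}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Cost of the reverse gradient}\label{sec:proof_main}
We first record the result that we import.

\begin{theorem}[Amplitude estimation, {\cite[Theorem~12]{bhmt}}]\label{thm:ae}
Let $W$ be a unitary, let $P$ project onto a set of computational basis states, and let $p=\|PW\ket{0}\|^2$. For $0<\delta\le1$ there is an algorithm whose output $\tilde p\in[0,1]$ satisfies
\begin{equation}\label{eq:ae}
  |\tilde p-p|\le2\delta\sqrt p+\delta^2
\end{equation}
with probability greater than $29/30$. It uses $O(1/\delta)$ elementary gates and $O(1/\delta)$ controlled applications of $W$, $W^\dagger$, $I-2P$ and $I-2\ket{0}\!\bra{0}$.
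\end{theorem}

In the notation of~\cite{bhmt}, this is the case $k=16$ with $M$ the least power of two exceeding $16\pi/\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that we are given a number $0<\delta\le\epsilon q/50$. Estimate the five probabilities in~\eqref{eq:five} by Theorem~\ref{thm:ae}. Let $\tilde\Delta$ and $\tilde q$ be the resulting numerator and denominator, and return $\mathcal{E}=\tilde\Delta/\tilde q$ (or $0$ if $\tilde q=0$).

With probability greater than $5/6$, all five estimates obey~\eqref{eq:ae}. Since $\epsilon\le13/2$, we have $\delta\le q/6\le\sqrt q/6$, and so in this event
\begin{equation}
  |\tilde\Delta-gq|\le12\delta,\qquad |\tilde q-q|\le3\delta\sqrt q\le q/2.
\end{equation}
Using $|g|\le4/\sqrt q$ we conclude that
\begin{equation}
  |\mathcal{E}-g|\le\frac{|\tilde\Delta-gq|+|g|\,|q-\tilde q|}{\tilde q}
  \le\frac{12\delta+12\delta}{q/2}\le\epsilon.
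\end{equation}

Each $W_{s,t}$ consists of one query to $\mathcal{O}_{\rho^{-1}}$, $2N$ queries to $\mathcal{O}_{exp}$, $O(N)$ bit flips to step through the indices $j$, and $n_v$ swaps. Both reflections in Theorem~\ref{thm:ae} are about all-zero states and are counted as in Section~\ref{sec:model}. The total cost is thus $O((N+n_v)/\delta)$, including $O(1/\delta)$ queries to $\mathcal{O}_{\rho^{-1}}$. If $q$ is known to within a constant factor, we choose $\delta\in\Theta(\epsilon q)$ and are done.

If $q$ is unknown, run $W_{0,0}$ repeatedly until the network first returns. Let $T$ be the number of runs, and proceed as above with $\delta=\epsilon/(600T)$. The total cost is $O((N+n_v)T/\epsilon)$, including $O(T/\epsilon)$ queries to $\mathcal{O}_{\rho^{-1}}$, and $\mathbb{E}(T)=1/q$. The union bound gives $\Pr(T<1/(12q))\le1/12$, and Markov's inequality gives $\Pr(T>12/q)\le1/12$. Outside these two events, $\delta\le\epsilon q/50$ and the cost is as claimed. The overall failure probability is less than $\frac1{12}+\frac1{12}+\frac16=\frac13$.
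\end{proof}

\section{Proof of Lemma~\ref{lem:plateau}}\label{sec:proof_plateau}
\begin{proof}
Both losses have the form $\log\Tr(UAU^\dagger B)$, with $(A,B)=(\sigma^{-1},\rho^2)$ in the first case and $(A,B)=(\sigma^2,\rho^{-1})$ in the second. The derivative is $G=\Tr(U\dot AU^\dagger B)/\Tr(UAU^\dagger B)$, whose denominator is positive and at most $\|A\|\Tr B$. Hence
\begin{equation}
  \sqrt{\mathbb{E}(G^2)}\ge\mathbb{E}|G|
  \ge\frac{|\mathbb{E}\Tr(U\dot AU^\dagger B)|}{\|A\|\Tr B}
  =\frac{|\Tr\dot A|}{d\,\|A\|}.
\end{equation}
In the first case $\Tr\dot A=-\Tr(\sigma^{-2}\dot\sigma)$ and $\|A\|=\|\sigma^{-1}\|\le\Tr\sigma^{-1}$. In the second, $\Tr\dot A=2\Tr(\sigma\dot\sigma)$ and $\|A\|=\|\sigma\|^2$.
\end{proof}

\end{document}
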